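\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\STAT}{\mathsf{STAT}}
\newcommand{\SQC}{\mathsf{SQC}}
\newcommand{\Ldim}{\mathsf{Ldim}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
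\newcommand{\eps}{\epsilon}

\title{On the Collapse of the $k$-Wise Query Hierarchy for VC Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-wise statistical query (SQ) estimates the expectation of a function of $k$
independent examples. Feldman and Ghazi \cite{FG17} showed that these queries form a
strict hierarchy for distribution-independent PAC learning: for every $k$, some concept
class is exponentially easier to learn with arity $k+1$ than with arity $k$. Their class
changes with $k$ and has VC dimension $k+1$. We ask whether the hierarchy remains
infinite when the VC dimension is held fixed.

We show that it collapses. For every class $\cC$ of VC dimension $d$, queries of arity
$O(d^4)$ are as powerful as queries of any larger arity, up to a polynomial whose degree
depends only on $d$. In particular, for fixed $d$, constant arity gives SQ complexity
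polylogarithmic in $|\cC|$. Earlier general learners need an arity that grows with the
Littlestone dimension or the size of the class. The polylogarithmic bound extends to
proper agnostic learning, and it yields a new way to simulate queries of large arity. As
a corollary, at bounded VC dimension, local privacy with a constant number of examples per
user is polynomially equivalent to global pure privacy for PAC learning. The collapse is
not explained by small sample complexity: we give partial concept classes of VC dimension
one for which it fails even at polynomially large arity.
\end{abstract}

\tableofcontents

\section{Introduction}

In the statistical query model of Kearns \cite{Kea98}, a learner never sees its examples.
It names a bounded function of one example and receives the expectation of that function,
up to a tolerance. In the $k$-wise version of the model the function may depend on $k$
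independent examples. This version describes distributed learning in which every user
holds $k$ examples and releases a single bit, or a locally private message, about them
\cite{FG17}. The arity $k$ is then the amount of data that has to be in one place.

How large does $k$ have to be? A class of VC dimension $d$ can be learned from $O(d)$
examples, so one input to a query of arity $O(d)$ already determines a good hypothesis.
The difficulty is in getting that hypothesis out. The oracle reports only an average over
all tuples of examples. Two tuples typically lead to two different hypotheses, which are
close under the unknown distribution and may have nothing else in common. The usual remedy
is to make the tuples so long that they agree on a hypothesis. The known ways of doing this
take a number of examples that is not bounded in terms of $d$.

In this paper we ask whether such growth is necessary. Is there an arity, depending only
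on the VC dimension, beyond which more arity gives no superpolynomial gain for any class?

\subsection{Previous work}

The $k$-wise model is due to Blum, Kalai and Wasserman \cite{BKW03}, who proved that
logarithmic arity does not help for weak learning under a fixed distribution. Feldman and
Ghazi \cite{FG17}, extending a lower bound of Feldman \cite{Fel17}, proved that arity does
help when the distribution is arbitrary. They give a class of hyperplanes in $\FF_p^d$, of
VC dimension $d$, whose $d$-wise SQ complexity is $O_d(\log p)$ and whose $(d-1)$-wise SQ
complexity is $\Omega_d(p^{1/4})$. They also reduce $k$-wise queries to unary ones when
the input distributions are flat, and when the query has a low-communication protocol.
Neither condition holds for a general VC class.

The closest general upper bound that we know is due to Ghazi, Kumar and Manurangsi
\cite{GKM21}; see also \cite{ILPS22}. They learn a class of probabilistic representation
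dimension $s$ under local privacy with $O(s)$ users, each holding $\tilde O(s^3)$ examples.
Here $s$ can be of order $\log|\cC|$ even at VC dimension one. Their users agree on a
hypothesis by means of shared randomness, and ours do the same. This idea extends the
globally stable learners of \cite{BLM20,GGKM21}, whose sample sizes grow with the
Littlestone dimension. For approximately private learning, Stemmer and Tsfadia \cite{ST26}
have shown that a polynomial dependence on the Littlestone dimension is necessary even at
VC dimension two. Users with few examples are studied in \cite{GKKMMZ23}, in the global
model of privacy.

\subsection{Our results}

Let $\SQC_k(\cC)$ be the least $q\ge 2$ such that $q$ queries of arity $k$ and tolerance
$1/q$ suffice to learn $\cC$ with error $1/4$ under every distribution. Let
$\SQC_\infty(\cC)\doteq\min_k\SQC_k(\cC)$. All our bounds are information-theoretic.

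\paragraph{Collapse for bounded VC dimension:}
Our main result compares these quantities class by class.

\begin{theorem}\label{thm:main}
For every $d\ge1$ there are $k=O(d^4)$ and $a=2^{O(d^2)}$ such that every class $\cC$ of
VC dimension at most $d$ satisfies
\[
\SQC_k(\cC)\le\SQC_\infty(\cC)^{a}
\qquad\text{and}\qquad
\SQC_k(\cC)\le(2+\log|\cC|)^{a}.
\]
\end{theorem}

By the lower bound of \cite{FG17}, both inequalities fail for $k<d$, whatever the value of
$a$. So the level at which the hierarchy collapses lies between $d$ and $O(d^4)$. We do not
determine it exactly.

The main step is a rule that uses shared randomness, reads $O(d^4)$ examples, and outputs
one fixed accurate hypothesis with probability $(L+2)^{-a}$, where $L$ is the Littlestone
dimension. The rule is simple. It sorts the hypotheses into a few levels and outputs a
consistent hypothesis from the first level that has one. Its analysis rests on a
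combinatorial statement, Lemma~\ref{lem:key}. In any short chain of set systems of bounded
VC dimension that ends with the ground set, some large set has two \emph{disjoint} small
subsets that no earlier set covers. Disjoint parts of a sample are independent, so two
independent runs of the rule collide with noticeable probability.

\paragraph{Reduction for queries with simple sections:}
The same rule lets us estimate the probabilities of all sets in a VC class at once. The
arity does not depend on the accuracy.

\begin{theorem}\label{thm:estimate}
For every $d\ge1$ there are $k=O(d^4)$ and $a=2^{O(d^2)}$ with the following property. Let
$\cC$ be a family of subsets of $X$ of VC dimension at most $d$, let
$\eps,\delta\in(0,1/2]$, and let $t=((2+\log|\cC|)/\eps)^a$. There is an algorithm that,
for every distribution $D$ over $X$, makes at most $t\log(1/\delta)$ queries to
$\STAT^{(k)}_D(1/t)$ and, with probability at least $1-\delta$, outputs a distribution
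$\hat D$ with $|D[c]-\hat D[c]|\le\eps$ for all $c\in\cC$.
\end{theorem}

This gives proper agnostic learning with the same bounds. It also adds a third simulation
to the two in \cite{FG17}. Suppose that a Boolean query has arbitrary arity $K$, and that
its restrictions to any one argument form a class of VC dimension at most $d$. Then, for
fixed $d$, it can be estimated within $\tau$ under every distribution by $O(d^4)$-wise
queries, with complexity polynomial in $K$, $1/\tau$ and $\log|X|$
(Corollary~\ref{cor:sections}).

\paragraph{Separation for partial concepts:}
One might suspect that any learning problem with constant sample complexity can be solved
with constant arity. This is false as soon as the concepts may be undefined at some points.

\begin{theorem}\label{thm:partial}
For arbitrarily large $n$ there is a class $\cC$ of at most $2^n$ partial concepts, over a
domain of size $2^n$, that has VC dimension one and satisfies $\SQC_\infty(\cC)=O(n)$, but
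has $\SQC_k(\cC)>2^{n^{0.1}}$ for every $k\le n^{0.4}$.
\end{theorem}

\paragraph{Corollaries for related models:}
At bounded VC dimension, every class that can be learned with pure privacy by a trusted
curator can be learned with local privacy by polynomially many users, each holding a
constant number of examples. A similar statement holds when each user sends one bit. These
corollaries appear in Section~\ref{sec:models}.

\section{Preliminaries}

Domains are finite, classes are nonempty, and $\log$ is to base two. We identify a function
to $\{0,1\}$ with a subset of its domain and write $D[\phi]\doteq\E_{x\sim D}[\phi(x)]$.
The \emph{trace} of a set $c$ on $Y$ is $c\cap Y$. Throughout, $d\ge1$, and $a$ denotes a
quantity of the form $2^{O(d^2)}$ that may change between statements.

\begin{definition}
Given $\phi:X^k\to[-1,1]$, the oracle $\STAT^{(k)}_D(\tau)$ returns an arbitrary number
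within $\tau$ of $D^k[\phi]$. In learning a class $\cC$, the input distribution $D$ is that
of $(x,f(x))$ with $x\sim P$ and $f\in\cC$, and the error of $h$ is
$\Pr_{x\sim P}[h(x)\ne f(x)]$. We let $\SQC_k(\cC)$ be the least integer $q\ge2$ for which
some randomized algorithm makes at most $q$ queries to $\STAT^{(k)}_D(1/q)$ and, for all $P$
and $f$, outputs a hypothesis of error at most $1/4$ with probability at least $3/4$.
\end{definition}

\begin{fact}\label{fact:vc}
There is an absolute constant $C$ such that the following hold for every family $\cF$ of VC
dimension at most $d$, every distribution $P$ and every $\eps\in(0,1)$.
\begin{enumerate}
\item (Sauer's lemma; see \cite{SB14}.) On $z$ points, $\cF$ has at most
$\binom{z}{\le d}\le(z+1)^d$ traces.
\item (\cite{Ass83}.) Any $u$ members of $\cF$ cut the domain into at most $(u+1)^\Delta$
cells, where $\Delta\doteq2^{d+1}$.
\item (Uniform convergence; see \cite{SB14}.) With probability at least $0.9$, a sample of
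at least $Cd/\eps^2$ independent points from $P$ estimates $P[c]$ within $\eps$ for all
$c\in\cF$.
\item (\cite{Hau95}.) A subfamily in which $P[c\triangle c']\ge\eps$ for all distinct
$c,c'$ has at most $(C/\eps)^d$ members.
\end{enumerate}
\end{fact}

The Littlestone dimension \cite{Lit88} is defined recursively. Every nonempty class has
$\Ldim\ge0$. A class has $\Ldim\ge i+1$ if, for some point $x$, both of the subclasses
obtained by fixing the value at $x$ have $\Ldim\ge i$. It is at least the VC dimension.

Let $R(\cC)$ be the public-coin one-way communication complexity of evaluating $\cC$. Here
Alice holds $c\in\cC$ and sends one message to Bob, who holds $x$ and must output $c(x)$
with error probability at most $1/200$. Clearly $R(\cC)\le\lceil\log|\cC|\rceil$. Changing
the error to another constant in $(0,1/2)$ changes $R(\cC)$ by at most a constant factor.

\begin{theorem}[\cite{FX15}, Theorems 1.2, 2.5 and 3.1; item 3 also uses \cite{BNS13}]
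\label{thm:FX}\
\begin{enumerate}
\item $\Ldim(\cC)=O(R(\cC))$.
\item Let $\cH$ be a random set of at most $2^s$ hypotheses, $s\ge1$. Suppose that, for all
$P$ and $f\in\cC$, it contains a hypothesis of error at most $1/4$ with probability at
least $3/4$. Then $R(\cC)=O(s)$.
\item If a $1$-differentially private algorithm learns $\cC$ from $s\ge1$ examples, with
error $1/4$ and success probability $3/4$, then $R(\cC)=O(s)$.
\end{enumerate}
\end{theorem}

We will use the standard binary search for frequent outputs.

\begin{lemma}\label{lem:heavy}
Let $\cA$ be a known randomized map from $X^k$ to $\cH\cup\{\perp\}$, where $\cH$ is finite,
and let $\eta\in(0,1)$. With at most $4\lceil\log|\cH|\rceil/\eta$ queries to
$\STAT^{(k)}_D(\eta/4)$ one can find a list of at most $2/\eta$ elements of $\cH$ that
includes every $h$ with $\Pr_{S\sim D^k}[\cA(S)=h]\ge\eta$.
\end{lemma}
\begin{proof}
For $\cS\subseteq\cH$, the query $S\mapsto\Pr[\cA(S)\in\cS]$ estimates the probability of
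$\cS$. Starting from $\cH$, repeatedly halve every current set and keep the halves whose
estimate is at least $3\eta/4$. A set of probability at least $\eta$ is always kept. The
sets kept in one round are disjoint and each has probability at least $\eta/2$.
\end{proof}

\section{Collapse for classes of bounded VC dimension}\label{sec:collapse}

We bound both sides of Theorem~\ref{thm:main} in terms of $R(\cC)$. Except in
Section~\ref{sec:partial}, from now on $k=O(d^4)$ is the number given by
Lemma~\ref{lem:key} below.

\begin{lemma}[Upper bound at arity $k$]\label{lem:upper}
Let $\cC$ have VC dimension at most $d$ and Littlestone dimension $L$, and let $t=(L+2)^a$.
Then $\cC$ can be learned with error $1/4$ and success probability $0.8$ using at most
$t\cdot(R(\cC)+1)$ queries to $\STAT^{(k)}(1/t)$.
\end{lemma}

\begin{lemma}[Lower bound at every arity]\label{lem:lower}
If $q=\SQC_\infty(\cC)$ then $R(\cC)=O(q\log q)$.
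\end{lemma}

Since $L=O(R(\cC))$ and $R(\cC)\le\lceil\log|\cC|\rceil$, the two lemmas give
Theorem~\ref{thm:main}.

\subsection{Upper bound}

\paragraph{Notation}
Let $\ell\ge1$ be an integer. A class $\cU$ is \emph{$\ell$-ranked} if its members have
ranks in $\{0,\dots,\ell\}$ with the following property: among the members consistent with
any given labeled sample, at most $2^\ell$ have the largest rank. A class with at most
$2^\ell$ members is $\ell$-ranked, with all ranks zero. To replace $\log|\cC|$ by the
Littlestone dimension we enlarge the class.

\begin{lemma}\label{lem:rank}
Every class $\cC$ of Littlestone dimension $L$ is contained in an $\ell$-ranked class $\cU$
of the same VC dimension, where $\ell=O(1+L\log(L+1))$. Moreover, for every $g\in\cU$ there
is a distribution $\nu_g$ over $\cC$ such that $\Pr_{c\sim\nu_g}[c(x)\ne g(x)]\le1/200$ for
every $x$.
\end{lemma}

This is a variant of the rank of Moran and Yan \cite{MY26}, who build on the good sets of
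Malliaris and Shelah \cite{MS14}. We include a proof in Appendix~\ref{app:rank}.

\paragraph{Learning algorithm}
Let $\cU$ be $\ell$-ranked. We break ties within a rank by shared random priorities, as in
min-wise hashing \cite{Bro97}. Independently for each $g\in\cU$, let $\omega(g)$ be the
number of heads before the first tail of a fair coin, capped at $\ell$. List the
$(\ell+1)^2$ possible values of $(\mathrm{rank}(g),\omega(g))$ in decreasing lexicographic
order, and call the position of $g$ in this list its \emph{level}. The levels are
$0,\dots,n$, where $n\doteq(\ell+1)^2-1$.

For a labeled sample $S$, let $\Lambda_\omega(S)$ be the set of consistent members of $\cU$
that have the smallest level. Given $k$ labeled examples $z_1,\dots,z_k$, the rule
$\cA_\omega$ picks $j\in[k]$ uniformly and outputs a uniform member of
$\Lambda_\omega(z_1,\dots,z_j)$. It outputs $\perp$ if this set is empty.

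The learner takes $\cU$ from Lemma~\ref{lem:rank} and $\eta$ from
Proposition~\ref{prop:stable} below, and proceeds as follows.
\begin{enumerate}
\item Draw $\omega$. Independently, draw $c_g\sim\nu_g$ for every $g\in\cU$, and draw the
public coins of an optimal protocol for evaluating $\cC$.
\item Let $\cH$ be the set of the at most $2^{R(\cC)}$ functions that Bob computes on the
possible messages. Let $\psi(g)\in\cH$ be the function that he computes when Alice holds
$c_g$.
\item Apply Lemma~\ref{lem:heavy} to $\psi\circ\cA_\omega$ with threshold $\eta$, where
$\psi(\perp)\doteq\perp$.
\item Estimate the error of each listed hypothesis within $0.02$, and output one with the
smallest estimate. (If the list is empty, output anything.)
\end{enumerate}

\paragraph{Analysis}
The following lemma is the core of the paper. It is proved in Section~\ref{sec:key}.

\begin{lemma}[Disjoint certificates]\label{lem:key}
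For every $d$ there are integers $k=O(d^4)$ and $a_0=2^{O(d^2)}$, with $a_0\ge k\ge10$, such
that the following holds for all $n\ge0$. Let $|T|=(n+2)^{a_0}$ and let
\[
\emptyset=\cF_{-1}\subseteq\cF_0\subseteq\dots\subseteq\cF_n=\cF
\]
be families of subsets of $T$. Suppose that $T\in\cF$ and that $\cF$ has VC dimension at
most $d$. Then there are $t\in\{0,\dots,n\}$, a set $c\in\cF_t$ with $|c|\ge0.92|T|$, and
two disjoint nonempty sets $I,I'\subseteq c$ of size at most $k$, neither of which is
contained in a member of $\cF_{t-1}$.
\end{lemma}

\begin{proposition}\label{prop:stable}
Let $\cU$ be an $\ell$-ranked class of VC dimension at most $d$ and let
$\eta\doteq(\ell+2)^{-a}$. Fix a distribution $P$ and a target $f\in\cU$. With probability
at least $0.9$ over $\omega$, there is a $g\in\cU$ of error at most $0.1$ such that
$\Pr_{S\sim D^k}[\cA_\omega(S)=g]\ge\eta$.
\end{proposition}
\begin{proof}
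Let $m\doteq(n+2)^{a_0}\le(\ell+2)^{2a_0}$. We first show that the sets $\Lambda_\omega(S)$
are small. Fix $S$ and consider the at most $2^\ell$ consistent members of largest rank. If
$|\Lambda_\omega(S)|>m$, then one of two things happens. Either more than $m$ of them have
$\omega=\ell$, which has probability at most $\binom{2^\ell}{m}2^{-\ell m}\le2^{-m}$. Or, for
some $i<\ell$, more than $m$ of them have $\omega\ge i$ and none has $\omega\ge i+1$, which
has probability at most $2^{-m}$ for each $i$. Hence
$\Pr_\omega[|\Lambda_\omega(S)|>m]\le(\ell+1)2^{-m}$.

Draw $z=(z_1,\dots,z_m)\sim D^m$, and write $z_I$ for the subsample indexed by $I$. There
are at most $m^k$ nonempty sets $I\subseteq[m]$ of size at most $k$. Since
$m\ge\max\{2^k,\ell+1\}$ and $k\ge10$, we have $m^k(\ell+1)2^{-m}\le0.01$. By Markov's
inequality, with probability at least $0.9$ the priorities $\omega$ satisfy
\[
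\Pr_z\big[\,|\Lambda_\omega(z_I)|\le m\text{ for all these }I\,\big]\ge0.9 .
\]
Fix such an $\omega$. By Fact~\ref{fact:vc}(3), with probability at least $0.9$ the
empirical errors on $z$ of all members of $\cU$ are within $0.02$ of their errors. (The
value of $a_0$ chosen in Section~\ref{sec:key} makes $m$ large enough for this.)

Suppose that $z$ has both properties. Let $T=[m]$, and let $\cF_t$ consist of the sets
$\{i: g\text{ is consistent with }z_i\}$ for the members $g$ of level at most $t$. These
families have VC dimension at most $d$, and $f$ contributes the set $T$. Take $t,c,I,I'$
from Lemma~\ref{lem:key}, and let $g$ be a member of level at most $t$ that contributes $c$.
It has error at most $0.1$. It is consistent with $z_I$ and with $z_{I'}$, and no member of
level less than $t$ is consistent with either. So
$g\in\Lambda_\omega(z_I)\cap\Lambda_\omega(z_{I'})$.

It follows that there is a fixed disjoint pair $I,I'$ such that, with probability at least
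$0.8\,m^{-2k}$, the sets $\Lambda_\omega(z_I)$ and $\Lambda_\omega(z_{I'})$ have size at most
$m$ and share a member of error at most $0.1$. The samples $z_I$ and $z_{I'}$ are
independent. By averaging we can fix $z_{I'}$, and then one of the at most $m$ members of
$\Lambda_\omega(z_{I'})$. This gives a fixed $g$ of error at most $0.1$ with
\[
\Pr_{z_I}\big[g\in\Lambda_\omega(z_I)\text{ and }|\Lambda_\omega(z_I)|\le m\big]
\ge0.8\,m^{-2k-1}.
\]
The rule picks $j=|I|$ with probability $1/k$. So it outputs $g$ with probability at least
$0.8\,m^{-2k-2}/k\ge m^{-2k-3}$, and we can take $a=2a_0(2k+3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
With probability at least $0.9$ over $\omega$ there is a $g$ as in
Proposition~\ref{prop:stable}. The map $\psi$ is independent of $\omega$, and
$\Pr[\psi(g)(x)\ne g(x)]\le1/200+1/200$ for every $x$. By Markov's inequality, with
probability at least $0.9$ the functions $\psi(g)$ and $g$ differ on a set of $P$-measure at
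most $0.1$. In that case $\psi(g)$ has error at most $0.2$. It is listed in Step 3, so Step 4
outputs a hypothesis of error at most $0.24$. The algorithm makes $O((R(\cC)+1)/\eta)$
queries of tolerance $\Omega(\eta)$, and $\ell+2\le(L+2)^{O(1)}$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Take a learner, of any arity, that makes $q$ queries of tolerance $1/q$. Rounding each
expectation to the nearest point of $\{-1,-1+2/q,\dots,1\}$ gives valid answers. For each
setting of the learner's coins, let $\cH$ consist of its outputs on the at most $(q+1)^q$
sequences of such answers. Now apply Theorem~\ref{thm:FX}(2).
\end{proof}

\section{Disjoint certificates in a chain of set systems}\label{sec:key}

In this section we prove Lemma~\ref{lem:key}. It helps to think of a counterexample as a
strategy in a game. The opponent holds a set $c\in\cF_t$ and forbids $k$ points. We mark up
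to $k$ other points of $c$, and the opponent moves to a set in $\cF_{t-1}$ that contains our
marks. In this way the opponent gets rid of a very large set in only $n+1$ moves.

We show that a family that can erase a region so quickly can erase some smaller region in
two different ways: once using only sets that are sparse nearby, and once using only sets
that are dense nearby. Repeating this $r$ times produces exponentially many sets that are
far apart, which is impossible for $r\gg d$. To keep the number of marks polynomial in $d$,
we play on a tree of regions in which each set splits few nodes, and we spend extra marks
only below the split nodes.

\subsection{Preliminaries}

Let $C_1$ be a sufficiently large integer constant, and let $C_2$ be an integer that is
sufficiently large in terms of $C_1$. Recall that $\Delta=2^{d+1}$, and set
\[
r\doteq C_1d,\qquad H\doteq r+2,\qquad A\doteq2^{C_2d},\qquad B\doteq(n+2)^A,\qquad
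a_0\doteq2AH(5\Delta)^H .
\]
Thus $a_0=2^{O(d^2)}$ and $|T|=B^{2H(5\Delta)^H}$. We will often use that $B\ge2^A$ is doubly
exponential in $d$. A set $c$ \emph{meets} a set $v$ if $c\cap v\ne\emptyset$, and it
\emph{splits} $v$ if it meets $v$ without containing it.

\begin{lemma}\label{lem:blocks}
Let $M\ge B$ be an integer and let $Y\subseteq T$ have size $M^{5\Delta}$. There are $M$
disjoint subsets of $Y$ of size $M$, called blocks, such that every $c\in\cF$ splits at most
$6d\Delta$ blocks and meets at most $(|c\cap Y|/|Y|+0.02)M$ blocks.
\end{lemma}

The proof uses the reweighting method of Chazelle and Welzl \cite{CW89} and is given in
Appendix~\ref{app:blocks}. Random subsampling removes the factor $\Delta$.

\begin{lemma}\label{lem:tree}
There is a complete $B$-ary tree of depth $H$ whose nodes are nonempty subsets of $T$, whose
root is $T$, and in which the children of each node are disjoint subsets of it, such that
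every $c\in\cF$
\begin{enumerate}
\item[(a)] splits at most $10d$ nodes at each depth, and
\item[(b)] meets at most $(|c|/|T|+0.03)B$ children of the root.
\end{enumerate}
\end{lemma}
\begin{proof}
The nodes at depth $i$ will have size $B^{2H(5\Delta)^{H-i}}$. Suppose that depth $i-1$ has
been built, and let $M\ge B^{2H}$ be the size required at depth $i$. Apply
Lemma~\ref{lem:blocks} to every node at depth $i-1$. The resulting blocks cover at most $M^3$
points, so $\cF$ has at most $M^{4d}$ traces on their union. A set that splits a block also
splits the node containing it. Hence each trace splits at most $J\doteq10d\cdot6d\Delta$
blocks in all.

Independently for each node, let its children be $B$ of its $M$ blocks, chosen uniformly at
random. Any $10d$ given blocks are all chosen with probability at most
$(B/M)^{10d}\le M^{-5d}$. So (a) fails at depth $i$ with probability at most
$M^{4d}J^{10d}M^{-5d}<1/2$. For $i=1$ we also need (b). By Hoeffding's inequality for
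sampling without replacement, the fraction of blocks met by some trace increases by more
than $0.01$ with probability at most $M^{4d}e^{-B/5000}$. This is less than $1/2$ because
$\ln M=2^{O(d^2)}\ln B$. Therefore a suitable choice exists.
\end{proof}

Fix this tree, and fix a point $x_w\in w$ in each node $w$. For a nonempty set $W$ of nodes
of the same depth, let $\mu_W(c)$ be the fraction of the nodes of $W$ that $c$ meets.

\begin{lemma}\label{lem:guards}
There is an integer $b=O(d)$, with $b>10d$, such that every such $W$ has a nonempty subset
$G$ of at most $b$ \emph{guards} with the following property: if $c\in\cF$ meets every node
of $G$, then $\mu_W(c)\ge0.95$.
\end{lemma}
\begin{proof}
Let $N_c$ be the set of nodes of $W$ that $c$ does not meet. On any $z$ nodes, the trace of
$N_c$ is determined by the trace of $c$ on their points $x_w$ together with the set of nodes
that $c$ splits. So there are at most $\binom{z}{\le d}\binom{z}{\le10d}$ traces. This is
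less than $2^z$ when $z$ is a large enough constant multiple of $d$. Hence the sets $N_c$
form a family of VC dimension $O(d)$. By Fact~\ref{fact:vc}(3), some set of $O(d)$ nodes of
$W$ intersects every $N_c$ with $|N_c|>0.05|W|$.
\end{proof}

We now set
\[
k\doteq b^2(1+10dH)=O(d^4).
\]
By the choice of $C_2$ we have $a_0\ge k$ and
\begin{equation}\label{eq:B}
B\ge2000\,(k+10d)\,(n+2)^{2^r}.
\end{equation}

\subsection{Erasing a node}

For a node $v$ and a set $c\in\cF$, define the budget
\[
k_v(c)\doteq b^2\cdot\big(1+\text{the number of proper descendants of $v$ that $c$
splits}\big).
\]
By Lemma~\ref{lem:tree}(a), $k_v(c)\le k$. If $w$ is a child of $v$ then
$k_w(c)\le k_v(c)$. Moreover,
\begin{equation}\label{eq:budget}
b^2+\sum_{w\text{ a child of $v$ that $c$ splits}}k_w(c)\le k_v(c).
\end{equation}

\begin{definition}
A set $c\in\cF$ \emph{yields to a family $\cK$ at $v$} if there is an \emph{exceptional set}
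$E\subseteq T$, with $|E|\le k$, such that every nonempty $S\subseteq(c\cap v)\setminus E$
with $|S|\le k_v(c)$ is contained in a member of $\cK$. For $\cG\subseteq\cF$, define
$\cG(v,-1)\doteq\emptyset$ and
\[
\cG(v,t)\doteq\{c\in\cG: c\text{ yields to }\cG(v,t-1)\text{ at }v\}
\qquad(0\le t\le n).
\]
The family $\cG$ \emph{erases} an internal node $v$ if some member of $\cG(v,n)$ contains at
least $0.9B$ children of $v$.
\end{definition}

Yielding is preserved when $\cK$ is enlarged, so $\cG(v,t)$ increases with $t$. It is also
preserved when $v$ is replaced by one of its children. A family that erases a node is
nonempty.

The next lemma says that if we can defend each of a few children separately, then we can
defend all of them at once.

\begin{lemma}\label{lem:hold}
Let $v$ have depth at most $H-2$, and let $G$ be a nonempty set of at most $b$ children of
$v$. Let $\cG\subseteq\cF$ and
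$\emptyset=\cK_{-1}\subseteq\cK_0\subseteq\dots\subseteq\cK_n\subseteq\cF$. Suppose that
\begin{enumerate}
\item[(i)] every member of $\cK_n$ that meets all nodes of $G$ belongs to $\cG$;
\item[(ii)] for $0\le t\le n$, every member of $\cK_t\cap\cG$ yields to $\cK_{t-1}$ at $v$;
\item[(iii)] some member of $\cK_n$ contains all nodes of $G$.
\end{enumerate}
Then $\cG$ erases some node of $G$.
\end{lemma}
\begin{proof}
Suppose that it erases none. For $t=n,n-1,\dots,-1$ we construct a set $c_t\in\cK_t\cap\cG$
such that $c_t\notin\cG(w,t)$ for every $w\in G$. This is a contradiction, since $\cK_{-1}$
is empty.

Let $c_n$ be the set in (iii). It belongs to $\cG$ by (i). It contains all children of each
$w\in G$, and $w$ is not erased, so $c_n\notin\cG(w,n)$.

Now let $c=c_t$ be given, with $t\ge0$, and let $E$ be its exceptional set in (ii). Fix
$w\in G$. Since $c\in\cG\setminus\cG(w,t)$, it does not yield to $\cG(w,t-1)$ at $w$. So
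there is a nonempty $S_w\subseteq(c\cap w)\setminus E$, of size at most $k_w(c)$, such that
\begin{equation}\label{eq:Sw}
S_w\text{ is contained in no member of }\cG(w,t-1).
\end{equation}
In particular, $c$ either splits $w$ or contains it.

If $c$ contains $w$, we replace $S_w$ by a set of size at most $b$. At least $B-k$ children
of $w$ are disjoint from $E$. Take guards for this set of children, and let $S_w$ consist of
one point from each guard. Any member of $\cF$ that contains $S_w$ meets at least
$0.95(B-k)$ children of $w$. It therefore contains at least $0.95(B-k)-10d\ge0.9B$ of them.
Since $w$ is not erased, such a set is not in $\cG(w,n)$. So \eqref{eq:Sw} still holds.

Let $S=\bigcup_{w\in G}S_w$. The nodes that $c$ contains contribute at most $b^2$ points, so
$|S|\le k_v(c)$ by \eqref{eq:budget}. By (ii), some $c_{t-1}\in\cK_{t-1}$ contains $S$. It
meets all nodes of $G$, so it belongs to $\cG$ by (i). By \eqref{eq:Sw}, it belongs to no
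$\cG(w,t-1)$ with $w\in G$.
\end{proof}

For a family $\cG$ and a set $W$ of nodes of the same depth, put
\[
\cG^{\lo}_W\doteq\{c\in\cG:\mu_W(c)\le0.01\},\qquad
\cG^{\hi}_W\doteq\{c\in\cG:\mu_W(c)\ge0.09\}.
\]

\begin{lemma}\label{lem:double}
Let $v$ have depth at most $H-2$. Suppose that we are given a list of $N$ subfamilies of
$\cF$, where $1\le N\le2^r$, each of which erases $v$. Then there are a set $W$ of at least
$100(k+10d)$ children of $v$ and a node $w\in W$ with the following property. Of the $2N$
families $\cG^{\lo}_W$ and $\cG^{\hi}_W$, with $\cG$ ranging over the list, at least $1.6N$
erase $w$.
\end{lemma}
\begin{proof}
For each $\cG$ in the list, fix a set $c_\cG\in\cG(v,n)$ that contains at least $0.9B$
children of $v$. For a child $w\subseteq c_\cG$, let $t_\cG(w)$ be the least $t$ such that
some member of $\cG(v,t)$ contains $w$. For the other children put $t_\cG(w)=\infty$. Group
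the children according to the vector $(t_\cG(w))_\cG$. There are at most $(n+2)^N$ groups.
Call a group \emph{large} if it has at least $100(k+10d)$ members. By \eqref{eq:B}, at most
$0.05B$ children lie outside the large groups.

Fix $\cG$ and a large group $W$ on which $t_\cG$ has a finite value $t$.

\smallskip
\emph{The family $\cG^{\lo}_W$ erases every node of $W$.} Let $c\in\cG(v,t)$, and let $E$ be
its exceptional set. Suppose that $c$ meets more than $k+10d$ nodes of $W$. Then it meets
$10d+1$ nodes of $W$ that are disjoint from $E$. Take one point of $c$ in each of them. Since
$10d+1\le k_v(c)$, some $c'\in\cG(v,t-1)$ contains these points. By Lemma~\ref{lem:tree}(a),
$c'$ contains one of the $10d+1$ nodes, which contradicts the minimality of $t$. Hence
$\mu_W(c)\le0.01$, and so $\cG(v,t)\subseteq\cG^{\lo}_W$.

Let $w\in W$. Yielding at $v$ implies yielding at $w$, so induction on $s$ gives
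$\cG(v,s)\subseteq\cG^{\lo}_W(w,s)$ for all $s\le t$. Some member of $\cG(v,t)$ contains $w$,
and hence all children of $w$. Thus $\cG^{\lo}_W$ erases $w$.

\smallskip
\emph{The family $\cG^{\hi}_W$ erases at least $0.9|W|$ nodes of $W$.} Suppose that the set
$W'\subseteq W$ of nodes that it does not erase has more than $0.1|W|$ members. Let $G$ be a
set of guards for $W'$. We apply Lemma~\ref{lem:hold} to the family $\cG^{\hi}_W$, with
$\cK_s=\cG(v,s)$. A set that meets all the guards has $\mu_W\ge0.095$, which gives (i).
Condition (ii) holds by the definition of $\cG(v,s)$, and $c_\cG$ gives (iii). So
$\cG^{\hi}_W$ erases a node of $G\subseteq W'$, a contradiction.

\smallskip
For each $\cG$, at least $0.85B$ children lie in large groups on which $t_\cG$ is finite.
Count the triples $(\cG,\sigma,w)$ such that $\sigma\in\{\lo,\hi\}$, the child $w$ lies in a
large group $W$, and $\cG^\sigma_W$ erases $w$. There are at least
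$1.9\cdot0.85\,BN\ge1.6\,BN$ of them. So some child $w$ occurs in at least $1.6N$ triples.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Suppose that the lemma fails, and let $\cG\doteq\{c\in\cF:|c|\ge0.92|T|\}$. Every
$c\in\cF_t\cap\cG$ yields to $\cF_{t-1}$ at the root. Indeed, if $c$ has a nonempty subset of
size at most $k$ that lies in no member of $\cF_{t-1}$, we take this subset as $E$. By
assumption, no such subset is disjoint from $E$. If $c$ has no such subset, we take
$E=\emptyset$.

Let $G$ be a set of guards for the children of the root. By Lemma~\ref{lem:tree}(b), every
member of $\cF$ that meets all nodes of $G$ belongs to $\cG$. Also $T\in\cF_n$. So
Lemma~\ref{lem:hold}, with $\cK_t=\cF_t$, shows that $\cG$ erases a node at depth one.

Starting from this node and the list consisting of $\cG$, apply Lemma~\ref{lem:double} $r$
times. After each application, move to the child $w$ and keep the families that erase it.
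The applications take place at depths $1,\dots,r=H-2$, and the lists have length at most
$2^r$. We obtain sets of nodes $W_1,\dots,W_r$ and at least $1.6^r$ strings
$\sigma\in\{\lo,\hi\}^r$ whose families are nonempty. Choose a set $c_\sigma$ from each of
these families.

Let $P$ be the distribution of $x_w$, where $i$ is uniform in $[r]$ and $w$ is uniform in
$W_i$. If $\sigma_i=\lo$, then $c_\sigma$ contains $x_w$ for at most a $0.01$ fraction of the
nodes $w\in W_i$. If $\sigma_i=\hi$, then this fraction is at least
$0.09-10d/|W_i|\ge0.08$. Therefore
\[
P[c_\sigma\triangle c_{\sigma'}]\ge0.07\cdot\frac{|\{i:\sigma_i\ne\sigma'_i\}|}{r}.
\]
A Hamming ball of radius $r/20$ contains at most $1.22^r$ strings. So we can greedily select
at least $(1.6/1.22)^r\ge1.3^r$ of our strings at pairwise distance more than $r/20$. The
corresponding members of $\cF$ are at pairwise distance at least $0.0035$ under $P$. By
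Fact~\ref{fact:vc}(4), $1.3^{C_1d}\le(C/0.0035)^d$. This is false for a large enough $C_1$.
\qed

\section{Reduction for queries with simple sections}\label{sec:estimate}

We prove Theorem~\ref{thm:estimate} with the multiplicative weights method, used as in
\cite{HR10,Fel17}. The method needs a set on which the current estimate $\hat D$ is wrong.
Proposition~\ref{prop:stable} finds one among the sets that $\hat D$ considers small.

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Merge the points that no member of $\cC$ separates. By Fact~\ref{fact:vc}(2) we then have
$|X|\le(|\cC|+1)^\Delta$. Start with the uniform distribution $\hat D$. Let
$\ell=1+\lceil\log|\cC|\rceil$, and let $\eta$ be as in Proposition~\ref{prop:stable}.

In each round, take a maximal family $\cN\subseteq\cC$ whose members are at pairwise distance
at least $\eps/8$ under $\hat D$. It has at most $(8C/\eps)^d$ members. For $c_0\in\cN$, the
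class
\[
\cU_{c_0}\doteq\{c\triangle c_0: c\in\cC,\ \hat D[c\triangle c_0]\le\eps/8\}
\]
has VC dimension at most $d$, and it is $\ell$-ranked with all ranks zero. Draw $\omega$ for
this class. Apply Lemma~\ref{lem:heavy}, with threshold $\eta(\eps/2)^k$, to the map that
labels its $k$ points with $1$ and runs $\cA_\omega$. The \emph{candidates} are the members
of $\cN$ and of the resulting lists.

Suppose that $|D[c]-\hat D[c]|>\eps$ for some $c\in\cC$. We claim that, with probability at
least $0.9$, some candidate $g$ has $|D[g]-\hat D[g]|\ge\eps/4$. Choose $c_0\in\cN$ with
$f\doteq c\triangle c_0\in\cU_{c_0}$. If $c_0$ is not such a candidate, then
\[
D[f]\ge|D[c]-D[c_0]|>\eps-\eps/8-\eps/4>\eps/2 .
\]
Apply Proposition~\ref{prop:stable} to the target $f$ and the distribution $D$ conditioned on
$f$. With probability at least $0.9$ it gives a $g\in\cU_{c_0}$ with
$D[g]\ge0.9D[f]\ge0.45\eps$, whereas $\hat D[g]\le\eps/8$. A sample from $D^k$ lies entirely
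in $f$ with probability at least $(\eps/2)^k$, so $g$ is listed. This proves the claim.

Estimate $D[g]$ within $\eps/16$ for every candidate $g$. If no estimate differs from
$\hat D[g]$ by $3\eps/16$ or more, output $\hat D$. Otherwise we know a set $g$ and a sign
$s\in\{\pm1\}$ with $s(D[g]-\hat D[g])\ge\alpha\doteq\eps/8$. Multiply $\hat D(x)$ by
$e^{s\alpha g(x)}$ and normalize. By Hoeffding's lemma, the divergence
$\mathrm{KL}(D\|\hat D)$ decreases by
\[
s\alpha D[g]-\ln\hat D[e^{s\alpha g}]\ge\alpha^2-\alpha^2/8\ge\eps^2/128 .
\]
So there are at most $N\doteq1+128\ln|X|/\eps^2$ rounds. In each round we pool the candidates
from $\lceil\log(N/\delta)\rceil$ independent choices of the priorities. Then the algorithm
stops with a wrong $\hat D$ with probability at most $\delta$. The bounds on the number of
queries and on the tolerance follow from Lemma~\ref{lem:heavy}.
\end{proof}

\begin{corollary}\label{cor:agnostic}
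Let $\cC$ have VC dimension at most $d$. With the resources and success probability of
Theorem~\ref{thm:estimate}, one can find, for every distribution over $X\times\{0,1\}$, a
member of $\cC$ whose error is within $2\eps$ of the smallest error in $\cC$.
\end{corollary}
\begin{proof}
The sets $\{(x,y):c(x)\ne y\}$, $c\in\cC$, form a family of VC dimension at most $d$. Apply
Theorem~\ref{thm:estimate} to this family and minimize the error under $\hat D$.
\end{proof}

An \emph{$i$-th section} of $\phi:X^K\to\{0,1\}$ is a function on $X$ obtained by fixing all
arguments other than the $i$-th.

\begin{corollary}\label{cor:sections}
Suppose that, for each $i\in[K]$, the $i$-th sections of $\phi$ form a class of VC dimension
at most $d$. Let $\tau,\delta\in(0,1/2]$ and $t=(K(2+\log|X|)/\tau)^a$. For every $D$, one
can estimate $D^K[\phi]$ within $\tau$, with probability at least $1-\delta$, using at most
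$t\log(1/\delta)$ queries to $\STAT^{(k)}_D(1/t)$.
\end{corollary}
\begin{proof}
There are at most $(|X|+1)^d$ sections for each $i$. Apply Theorem~\ref{thm:estimate} to them
with parameters $\tau/K$ and $\delta/K$, and call the output $\hat D_i$. In any product
distribution, replacing an $i$-th factor $D$ by $\hat D_i$ changes the expectation of $\phi$
by at most $\tau/K$. So $(\hat D_1\times\dots\times\hat D_K)[\phi]$ is within $\tau$ of
$D^K[\phi]$.
\end{proof}

\section{Separation for partial concept classes}\label{sec:partial}

A partial concept \cite{AHHM21} takes values in $\{0,1,*\}$. The input distribution must
avoid the points where the target is $*$, and a set is shattered if all of its
$\{0,1\}$-labelings occur. We prove Theorem~\ref{thm:partial} by placing noisy copies of a
point in a quotient by a linear code. Such quotients were used by Khot and Naor \cite{KN06}
to prove nonembeddability results. In this section $k$ is an arbitrary arity.

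Let $p$ be a large prime, $s\doteq\lfloor p/\log p\rfloor$ and $m\doteq\lfloor p/20\rfloor$.
View $V\doteq\FF_p^{\,p}$ as the space of functions on $\FF_p$. Let $\pi:V\to X$ be the
quotient by the polynomials of degree less than $s$, and let $n\doteq\log|X|=(p-s)\log p$.
Put
\[
Q\doteq\pi(\{0,\dots,m-1\}^p),\qquad Q'\doteq Q+Q-Q\supseteq Q .
\]
Then $|Q'|/|X|\le(3m/p)^p\,p^s\le0.3^p$. For $\theta\in X$, let $f_\theta$ be $1$ on
$\theta+Q$, be $0$ outside $\theta+Q'$, and be $*$ elsewhere. Let $\cC=\{f_\theta\}$.

If some concept labels both $x$ and $y$ with $1$, then $y-x\in Q-Q$. In that case no concept
labels $x$ with $1$ and $y$ with $0$. So no pair is shattered, and the VC dimension is one.

\subsection{Upper bound}

Replace $*$ by $0$, and let $\gamma=1/(20\lceil n\rceil)$. On $K=O(n^3)$ examples, the
expected largest deviation of an empirical error in $\cC$ from the true error is at most
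$\gamma$. For $\cS\subseteq\cC$, consider the $K$-wise query that returns the least empirical
error in $\cS$. With tolerance $\gamma$, it estimates the least error in $\cS$ within
$2\gamma$. Halve the class until one concept remains, each time keeping the half with the
smaller estimate. The remaining concept has error at most $4\gamma\lceil n\rceil=1/5$. Hence
$\SQC_\infty(\cC)=O(n)$.

\subsection{Lower bound}

Let $D_\theta$ give each label with probability $1/2$. A positive example is $\theta+\pi(e)$,
with $e$ uniform in $\{0,\dots,m-1\}^p$. A negative example is uniform outside $\theta+Q'$.
Define $D'_\theta$ in the same way, but with negative examples uniform in all of $X$. The
expectations of a $k$-wise query under these two distributions differ by at most
$2k\cdot0.3^p$.

\begin{proposition}\label{prop:var}
Let $p$ be large enough and $k\le n^{0.4}$. For every $k$-wise query $\phi$, the function
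$F(\theta)\doteq(D'_\theta)^k[\phi]$ has variance at most $\lambda\doteq2^{-n^{0.15}}$ over a
uniform $\theta$.
\end{proposition}
\begin{proof}
Variance is convex, so we may fix the labels and the negative examples. It is therefore
enough to treat a function $\phi$ of $k$ positive examples. Lift $\theta$ to a uniform
element of $V$, and let $y=(\theta+e_1,\dots,\theta+e_k)\in V^k$ be the lifted examples. Put
$G=F\circ\pi-\E F$. Since $|\phi|\le1$,
\begin{equation}\label{eq:var}
\Var F=\E[G(\theta)\phi(\pi y)]\le\big\|\E[G(\theta)\mid y]\big\|_2 .
\end{equation}
For $\alpha\in V$, let $\chi_\alpha$ be the corresponding additive character, and let
$g_\alpha(y)=\E[\chi_\alpha(\theta)\mid y]$. Translating all the examples by $v\in V$
preserves the law of $y$ and multiplies $g_\alpha$ by $\chi_\alpha(v)$. So the functions
$g_\alpha$ are orthogonal. The $p$ coordinates are independent, and hence
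\[
\|g_\alpha\|_2^2=\prod_j\rho(\alpha_j),\qquad\text{where}\quad
\rho(\beta)\doteq\E\,\big|\E[\zeta^{\beta\theta_1}\mid y]\big|^2
\]
and $\zeta$ is the standard primitive $p$-th root of unity.

We bound $\rho(\beta)$ for $\beta\ne0$. Given $y$, the coordinate $\theta_1$ is uniform over
its $u$ consistent values, and $u\ge m-\max_i(e_i)_1$. Let $u_0=\lceil m/(2k)\rceil\ge2$. Then
$u<u_0$ with probability at most $k(u_0-1)/m\le1/2$. Suppose that $u\ge u_0$. The variable
$z=\zeta^{\beta\theta_1}$ is uniform over $u$ distinct roots of unity. With probability at
least $1/2$, an independent copy $z'$ is at least $u/8$ steps away from $z$ around the
circle, and then $|z-z'|\ge u/(2p)$. So
$1-|\E z|^2=\frac12\E|z-z'|^2\ge u^2/(16p^2)$. It follows that
$\rho(\beta)\le1-u_0^2/(32p^2)=1-\Omega(k^{-2})$.

The Fourier coefficients of $G$ are supported on nonzero vectors $\alpha$ that are orthogonal
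to all polynomials of degree less than $s$. By interpolation, such an $\alpha$ has more than
$s$ nonzero coordinates. Since $s=n^{1-o(1)}$, it satisfies
$\|g_\alpha\|_2^2\le e^{-\Omega(s/k^2)}\le\lambda$. By Parseval's identity, the right side of
\eqref{eq:var} is at most $\sqrt{\lambda\Var F}$. Hence $\Var F\le\lambda$.
\end{proof}

Now consider an algorithm that makes $q\le2^{n^{0.1}}$ queries of tolerance $1/q$, and fix its
coins. Answer each query by the mean of $(D'_\theta)^k[\phi]$ over $\theta$. This determines
the queries and the output $h$, independently of $\theta$. By Chebyshev's inequality, all the
answers are valid for $D_\theta$, except for a $4q^3\lambda$ fraction of the $\theta$. Under
the average of the distributions $D'_\theta$, the label is a fair coin independent of the
point. So the error of $h$ under $D'_\theta$ has mean $1/2$. By Proposition~\ref{prop:var},
its error under $D_\theta$ exceeds $1/4$, except for a $25\lambda$ fraction of the $\theta$.
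Against an oracle that gives these answers whenever they are valid, the algorithm thus
succeeds on a uniform $\theta$ with probability at most $(4q^3+25)\lambda=o(1)$. This
completes the proof of Theorem~\ref{thm:partial}. \qed

\section{Corollaries for other models}\label{sec:models}

\subsection{$k$-local differential privacy}

Suppose that each user holds $k$ examples and releases one message that is
$1$-differentially private with respect to the whole tuple. This is a $k$-local algorithm in
the sense of \cite{FG17}, and it is in particular $1$-differentially private in the global
model. An algorithm that makes $t$ queries to $\STAT^{(k)}(\tau)$ can be simulated in this
way by $O(t\log(t/\beta)/\tau^2)$ users, with failure probability $\beta$; see
\cite{KLNRS11} and \cite[Section 6.1]{FG17}. We combine this with Lemma~\ref{lem:upper} and
items 1 and 3 of Theorem~\ref{thm:FX}, taking $\beta=0.05$.

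\begin{corollary}
Let $\cC$ have VC dimension at most $d$. Suppose that a $1$-differentially private algorithm
in the global model learns $\cC$ from $s$ examples, with error $1/4$ and success probability
$3/4$. Then the same guarantee is achieved under local privacy by $(s+2)^a$ users, each
holding $O(d^4)$ examples.
\end{corollary}

\subsection{$k$-wise one-bit sampling}

The same number of users suffices for the simulation when each user sends one bit: on the
query $\phi$, a user with sample $S$ sends a random sign with mean $\phi(S)$. From
Corollary~\ref{cor:agnostic} we obtain the following.

\begin{corollary}
Let $\cC$ have VC dimension at most $d$ and let $\eps\in(0,1/2]$. Then $\cC$ can be learned
properly and agnostically, with excess error $\eps$ and success probability $3/4$, from
$((2+\log|\cC|)/\eps)^a$ users, each of whom holds $O(d^4)$ examples and sends one bit.
\end{corollary}

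\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

Let $p\doteq200(L+1)$. Call $g$ the \emph{center} of a set $\cS$ of at least two functions if,
at every point, at most a $1/p$ fraction of $\cS$ disagrees with $g$. Some member of $\cS$
differs from $g$, so $|\cS|\ge p$. A union bound now gives:
\begin{itemize}
\item[$(\ast)$] On any $p-2$ points, some member of $\cS\setminus\{g\}$ agrees with $g$.
\end{itemize}
Let $\cC^{(0)}=\cC$, let $\cC^{(i+1)}$ be the set of centers of subsets of $\cC^{(i)}$, and
let $\cU=\bigcup_i\cC^{(i)}$. By $(\ast)$ and induction, on any $L+1$ points every $g\in\cU$
agrees with a member of $\cC$. Hence any set of at most $L+1$ points that is shattered by
$\cU$ is shattered by $\cC$. The same holds for any mistake tree of depth $L+1$, since each
branch involves at most $L+1$ points. So $\cU$ has the same VC and Littlestone dimensions as
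$\cC$.

For a labeled sample $S$, let $\cC_S$ be the set of members of $\cC$ consistent with $S$. We
claim that if $|S|+i\le L+1$ and some $g\in\cC^{(i)}$ is consistent with $S$, then $\cC_S$ is
nonempty and $\Ldim(\cC_S)\ge i$. This is clear for $i=0$. For $i\ge1$, by $(\ast)$ there is a
$g'\in\cC^{(i-1)}$ that is consistent with $S$ and differs from $g$ at some point $x$. Again
by $(\ast)$, there is a $g''\in\cC^{(i-1)}$ that is consistent with $S$ and agrees with $g$ at
$x$. By induction, both extensions of $S$ by a label for $x$ leave Littlestone dimension at
least $i-1$. This proves the claim. Taking $S$ empty shows that $\cC^{(L+1)}=\emptyset$. We
define the rank of $g\in\cU$ to be the largest $i$ with $g\in\cC^{(i)}$; it is at most $L$.

Suppose that more than $p^L$ members of rank $i$ are consistent with a sample $S$. Start with
the set of these members. As long as there is a point at which each value is taken by more
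than a $1/p$ fraction of the current set, keep a side whose Littlestone dimension is smaller
than that of the current set. This happens at most $L$ times, so at least two functions
remain. Their pointwise majority is their center. It is consistent with $S$ and has rank
greater than $i$. Thus at most $p^L$ consistent members have the largest rank, and $\cU$ is
$\ell$-ranked for $\ell=1+\lceil L\log p\rceil$.

Finally, let $g$ have rank $i$. To sample from $\nu_g$, move from $g$ to a uniform member of a
subset of $\cC^{(i-1)}$ of which it is the center, and continue in this way down to
$\cC^{(0)}$. Each of the at most $L$ steps changes the value at a given point with probability
at most $1/p$. \qed

\subsection{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

We work with the at most $(|Y|+1)^d$ traces of $\cF$ on $Y$, and we choose the blocks one at a
time. A trace that splits $j$ of the blocks chosen so far has weight $M^j$.

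At step $i$, choose $M^4$ traces such that any two points in the same cell are separated by
at most an $M^{-3}$ fraction of the total weight. Such traces exist. Indeed, if they are drawn
independently in proportion to the weights, the property fails with probability at most
\[
|Y|^2(1-M^{-3})^{M^4}\le M^{10\Delta}e^{-M}<1 .
\]
Call a point \emph{bad} if it lies in an earlier block, or if its cell has fewer than $M$
points outside the earlier blocks. By Fact~\ref{fact:vc}(2), and since $\Delta\ge4$, the
number of bad points is at most
\[
M^2+M(M^4+1)^\Delta\le4M^{4\Delta+1}\le\frac{|Y|}{4M}.
\]
Draw a fresh uniform point $y_i\in Y$. If it is bad, the construction fails. Otherwise, let
the $i$-th block consist of $M$ unused points of its cell, including $y_i$. With probability
at least $3/4-0.1>0$, no step fails and the independent points $y_1,\dots,y_M$ estimate the
density in $Y$ of every trace within $0.01$. Fix such an outcome.

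A trace that splits the $i$-th block separates $y_i$ from another point of the block. These
traces carry at most an $M^{-2}$ fraction of the weight. So each step multiplies the total
weight by at most $1+1/M$, and the final weight is at most $e(|Y|+1)^d\le M^{6d\Delta}$. Hence
no trace splits more than $6d\Delta$ blocks. If $c$ meets the $i$-th block, then it splits the
block or contains $y_i$. Therefore it meets at most
\[
(|c\cap Y|/|Y|+0.01)M+6d\Delta\le(|c\cap Y|/|Y|+0.02)M
\]
blocks. \qed

\end{document}
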